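\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\av}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\title{\bfseries On asymptotically sharp isoperimetric and concentration inequalities for random permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that one Hoeffding statistic, the number of exceedances, is asymptotically extremal for isoperimetry and concentration on the symmetric group with the transposition distance. For $k=n/2+o(n)$, the permutations with at most $k$ exceedances have, up to a factor $1+o(1)$, the smallest vertex boundary among all sets of the same size. This is an asymptotic analogue of Harper's theorem. For $1$-Lipschitz functions of a uniform permutation, we prove that the optimal sub-Gaussian constant is $n/12+O(\sqrt n)$, and that the worst large deviation rate at distance $xn$ from the mean, $0<x<1/2$, is that of a sum of $n$ independent uniform variables. We also identify all their limit laws on the scale $\sqrt n$ and show that these dominate their zero bias transforms in a weighted order. Finally, for the Hamming distance, McDiarmid's inequality holds with asymptotically the same constant as for independent variables.
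\end{abstract}

\section{Introduction}

Stein's method studies a random variable by comparing it with a transformed version of itself. Two transforms appear below; see \cite{GReinert,GRinott}.

\begin{defi}
If $X$ is centered with variance $\sigma^2\in(0,\infty)$, its zero bias transform $X^*$ is defined by $\E[Xg(X)]=\sigma^2\E[g'(X^*)]$ for all $g$ with a bounded continuous derivative. The size bias transform of a nonnegative vector $(X_e)$ in the direction $e$ is obtained by weighting its law by $X_e/\E X_e$.
\end{defi}

Let $\pi$ be uniform in the symmetric group $S_n$. A classical test case for these transforms is the Hoeffding statistic \cite{Hoeffding} of an $n\times n$ matrix $a$,
\[
Y_a(\pi)=\sum_{i=1}^n a(i,\pi(i)).
\]
Tail bounds for $Y_a$ are given in \cite{Chatterjee,GI,Polaczyk}. Arenas-Velilla and Joly \cite{AJ} study it through a domination of the zero bias transform. They then pass from $Y_a$ to functions of $\pi$ with bounded differences, keeping the same constant. This raises two questions. Are Hoeffding statistics really the least concentrated Lipschitz functions of a permutation? If so, which one is the worst?

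Two permutations are \emph{neighbors} if they differ by a transposition, and $d_T$ is the associated graph distance. A function is called \emph{Lipschitz} if it is $1$-Lipschitz for $d_T$. The \emph{vertex boundary} $\partial A$ of $A\subset S_n$ is the set of permutations outside $A$ that have a neighbor in $A$. The Hamming distance is $d_H(\pi,\pi')=\#\{i:\pi(i)\ne\pi'(i)\}$.

For $d_T$, we show that the asymptotic answer to both questions is given by the number of exceedances
\[
\exc(\pi)=\#\{i:\pi(i)>i\}.
\]
Theorem \ref{teo:laplace} shows that it has the largest logarithmic Laplace transform among centered Lipschitz functions, to first order in $n$ at each fixed argument. Theorem \ref{teo:iso} and Corollary \ref{cor:harper} show that the sets $\{\exc\le k\}$, $k=n/2+o(n)$, minimize the vertex boundary up to a factor $1+o(1)$. For $d_H$, Theorem \ref{teo:hamming} shows that the optimal sub-Gaussian constant is $n/4+o(n)$, and this is again reached by a Hoeffding statistic.

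\paragraph{On concentration for permutations}
We write $X\in\mathcal G(k^2)$ if $\E e^{\lambda X}\le e^{\lambda^2k^2/2}$ for all real $\lambda$. Revealing $\pi(1),\pi(2),\dots$ in turn gives the following result, which goes back to Maurey \cite{Maurey}; see \cite{McD,BHT,Samson} for the constant.

\begin{teo}\label{teo:classical}
If $f$ is Lipschitz on $S_n$, then $f-\E f\in\mathcal G((n-1)/4)$.
\end{teo}

For a function that is $1$-Lipschitz for $d_H$, this gives the constant $n-1$. The value $n/2$ is stated in \cite[Section 2.4]{AJ}, but its derivation uses a constant computed for independent summands, and we do not rely on it. The convex distance inequalities of \cite{Talagrand,Samson} strengthen Theorem \ref{teo:classical} in another direction and do not identify extremal functions.

\paragraph{On isoperimetry}
Harper \cite{Harper} proved that Hamming balls minimize the vertex boundary in the discrete cube. For powers of a fixed graph, Alon, Boppana and Spencer \cite{ABS} found the first order of the concentration exponent at distances much larger than $\sqrt n$. These results use the product structure. To our knowledge, neither the asymptotically optimal sets nor the optimal constants were known for $(S_n,d_T)$. Our induction on a Gaussian profile in Section \ref{sec:iso} is inspired by Bobkov's argument on the cube \cite{Bobkov}. The new ingredient replaces the two-point inequality: the effect of one assignment $\pi(i)=j$ is governed by the scores of a tournament.

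\paragraph{On stochastic domination}
We write $X\le_{cx}Y$ if $\E g(X)\le\E g(Y)$ for all convex $g$. For bounded variables with equal means, this is equivalent to $\E(X-t)_+\le \E(Y-t)_+$ for all $t$. Following \cite{AJ}, we write $Y\le_{\sigma,k}X$ if $\sigma^2\E g(Y)\le k^2\E g(X)$ for all positive increasing $g$.

Throughout, $U$ is uniform on $[-1/2,1/2]$ and
\[
\Psi(\lambda)=\log\E e^{\lambda U}=\log\frac{\sinh(\lambda/2)}{\lambda/2}\le\frac{\lambda^2}{24},
\qquad \Psi^*(x)=\sup_\lambda\{\lambda x-\Psi(\lambda)\}.
\]
We recall the facts on the Eulerian distribution that we need \cite{Tanny,Bender}.

\begin{prop}\label{prop:euler}
The variable $\exc$ has the law of $\lfloor n/2+U_1+\dots+U_n\rfloor$, where the $U_i$ are independent copies of $U$. Its variance is $(n+1)/12$ for $n\ge2$, and it satisfies the central and local limit theorems.
\end{prop}

The letter $C$ denotes absolute constants, which may change from line to line. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

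\section{Subgaussianity and Hoeffding's statistics}

\subsection{Matrix case}

For a finite array $a$, we denote by $\av a$ the average of its entries, and we put $\|a\|_p=\av{|a|^p}^{1/p}$. For a matrix $a$, let $\Pi a$ be obtained by subtracting the row and column means and adding back $\av a$. The map $\Pi$ is the orthogonal projection on the matrices with zero row and column sums. Its norm is at most $4$ for $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We also define the array
\[
\square a(i,i',j,j')=a(i,j)+a(i',j')-a(i,j')-a(i',j).
\]
The statistic $Y_a$ is Lipschitz exactly when $|\square a|\le1$. The next lemma describes the matrices that nearly satisfy this condition. Its last step is the easy half of Landau's theorem on the scores of a tournament \cite{Landau}.

\begin{lem}\label{lem:tournament}
Every $n\times n$ matrix $a$ can be written as
\[
a(i,j)=\alpha(i)+\beta(j)+b(i,j)+z(i,j),
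\]
where $\beta(j)$ is the mean of column $j$, $\av\alpha=\av z=0$, $\|\alpha\|_\infty\le2\|a\|_\infty$, and
\begin{enumerate}
\item $|b|\le1/2$, and a uniformly chosen entry of $b$ is smaller than $U$ in the convex order;
\item $\|z\|_1\le\|(|\square a|-1)_+\|_2$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix two rows $i,i'$ and let $D(j)=a(i,j)-a(i',j)$. By the intermediate value theorem, there is $m=m(i,i')\in[\min D,\max D]$ such that
\[
p(j)=(D(j)-m-\tfrac12)_+\qquad\text{and}\qquad q(j)=(m-\tfrac12-D(j))_+
\]
have the same average $w=w(i,i')$. We can choose $m(i',i)=-m(i,i')$. Write
\begin{equation}\label{eq:clip}
D(j)=m(i,i')+\xi(i,i',j)+\big(p(j)-q(j)\big).
\end{equation}
Then $\xi$ is the truncation of $D-m$ to $[-1/2,1/2]$, so it is antisymmetric in $(i,i')$. Averaging \eqref{eq:clip} over $i'$ gives $a(i,j)-\beta(j)$ on the left. We call $\alpha(i)$, $b(i,j)$ and $z(i,j)$ the averages of the three terms on the right. By antisymmetry each of them has average zero, and the bounds on $\alpha$ and $|b|$ are clear.

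If $p(j)q(j')>0$, then $\square a=D(j)-D(j')=1+p(j)+q(j')$. Hence we always have $(|\square a|-1)_+^2\ge4p(j)q(j')$. Averaging over the four indices gives
\[
\|z\|_1\le\av{2w}\le\av{4w^2}^{1/2}\le\|(|\square a|-1)_+\|_2 .
\]

Finally, fix a column $j$ and a set $T$ of $sn$ rows. The terms with both indices in $T$ cancel, so
\[
\frac1n\sum_{i\in T}b(i,j)=\frac1{n^2}\sum_{i\in T,\ i'\notin T}\xi(i,i',j)\le\frac{s(1-s)}2=\E\big[U\mathbf 1_{U>1/2-s}\big].
\]
Taking $T=\{i:b(i,j)>t\}$, we get
\[
\frac1n\sum_i(b(i,j)-t)_+\le\E\big[(U-t)\mathbf 1_{U>1/2-s}\big]\le\E(U-t)_+ .
\]
We average over $j$. Since $\av b=0$, this is the convex order.
\end{proof}

We do not control the Laplace transform of a given row of $a$. We do control its logarithm on average over the rows, because the term $\alpha$ then disappears.

\begin{lem}\label{lem:step}
Suppose that $a(i,j)=\alpha(i)+b(i,j)+z(i,j)$, with $\av\alpha=\av b=\av z=0$ and $|b+z|\le3$. Then, for all $\lambda$,
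\[
\frac1n\sum_i\log\Big(\frac1n\sum_je^{\lambda a(i,j)}\Big)\le\log\av{e^{\lambda b}}+3\lambda^2e^{3|\lambda|}\|z\|_1 .
\]
\end{lem}

\begin{proof}
Since $\av\alpha=0$, we may replace $a$ by $b+z$ on the left. Jensen's inequality then bounds the left side by $\log\av{e^{\lambda(b+z)}}$. By convexity and $\av z=0$,
\[
\av{e^{\lambda(b+z)}}-\av{e^{\lambda b}}\le\av{\lambda z\,e^{\lambda(b+z)}}=\av{\lambda z\,(e^{\lambda(b+z)}-1)}\le3\lambda^2e^{3|\lambda|}\|z\|_1 .
\]
We conclude by using $\av{e^{\lambda b}}\ge1$.
\end{proof}

\subsection{Concentration of Lipschitz functions of a permutation}

The main result of this section compares an arbitrary Lipschitz function with a sum of independent uniform variables.

\begin{teo}\label{teo:laplace}
For every $n$, every Lipschitz function $f$ on $S_n$ and every $\lambda\in\R$,
\begin{equation}\label{eq:laplace}
\log\E e^{\lambda(f-\E f)}\le n\Psi(\lambda)+C\lambda^2e^{3|\lambda|}\sqrt n .
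\end{equation}
Moreover, $f-\E f\in\mathcal G(n/12+C\sqrt n)$.
\end{teo}

Examples 1 and 2 below show that both leading terms are optimal.

To prove the theorem we attach a matrix to $f$. A \emph{cell} $e=(i,j)$ is identified with the event $\{\pi(i)=j\}$. Conditioning on $e$ is the size bias transform of the permutation matrix in the direction $e$. Given $e$, the permutation is uniform on a copy of $S_{n-1}$, and the restriction of a Lipschitz function to this copy is Lipschitz. The same holds for $d_H$.

Two cells are \emph{compatible} if they share no row and no column. For compatible $e,e'$ we put
\begin{gather*}
a_f(e)=\E[f\mid e]-\E f,\qquad s_f(e,e')=\E[f\mid e,e']-\E f,\\
r_f(e,e')=s_f(e,e')-a_f(e)-a_f(e'),
\end{gather*}
and we set $s_f=r_f=0$ on the other pairs. The matrix $a_f$ has zero row and column sums. Exchanging the values $j$ and $j'$ maps $\{\pi(i)=j\}$ onto $\{\pi(i)=j'\}$, so $|a_f|\le1$ when $f$ is Lipschitz.

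For $i\neq i'$ and $j\ne j'$, let $e_1=(i,j)$, $e_2=(i',j')$, $e_3=(i,j')$ and $e_4=(i',j)$. Then
\begin{equation}\label{eq:square}
\square a_f=\E[f\mid e_1,e_2]-\E[f\mid e_3,e_4]-r_f(e_1,e_2)+r_f(e_3,e_4),
\end{equation}
and one transposition maps $e_1\cap e_2$ onto $e_3\cap e_4$. The other entries of $\square a_f$ vanish. In order to use Lemma \ref{lem:tournament}, we must therefore show that $r_f$ is small.

\begin{lem}\label{lem:second}
If $n\ge4$ and $f$ is Lipschitz, then $\|r_f\|_2\le C/\sqrt n$.
\end{lem}

\begin{proof}
Let $a=a_f$, $\ell=\frac{n-1}nY_a$ and $g=f-\E f-\ell$. Since $a$ has zero row and column sums,
\[
\E[Y_a\mid e_1]=\frac n{n-1}a(e_1),\qquad \E[Y_a\mid e_1,e_2]=a(e_1)+a(e_2)+\frac1{n-2}\sum_{k=1}^4a(e_k).
\]
It follows that $|r_\ell|\le C/n$ and that $\E[g\mid e]=0$ for every $e$. In particular, $r_g=s_g$ and $g$ is orthogonal to $\ell$. Theorem \ref{teo:classical} gives $\E g^2\le\Var f\le n/4$.

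Let $\rho$ be the permutation representation of $S_n$ on ordered pairs of distinct points. The matrix $\hat g(\rho)=\E[g(\pi)\rho(\pi)]$ has $(n(n-1))^2$ entries, which are the numbers $s_g(e,e')/(n(n-1))$ for compatible $e,e'$. Hence $\|s_g\|_2^2\le\|\hat g(\rho)\|_{HS}^2$.

By Young's rule \cite{Diaconis}, $\rho$ is the sum of the trivial representation, two copies of the standard one, and two further irreducible representations, of dimensions $n(n-3)/2$ and $(n-1)(n-2)/2$. The transform $\hat g$ vanishes at the trivial and standard representations, because $\E[g\mid e]=0$ for all $e$. Plancherel's formula $\E g^2=\sum_\tau\dim(\tau)\|\hat g(\tau)\|_{HS}^2$, where $\tau$ runs over the irreducible representations, now gives
\[
\|r_g\|_2^2\le\frac{2\,\E g^2}{n(n-3)}\le\frac1{2(n-3)} .
\]
Since $r_f=r_\ell+r_g$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:laplace}]
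Let $\psi_n(\lambda)$ be the supremum of the left side of \eqref{eq:laplace} over the Lipschitz functions on $S_n$. Take such a function $f$, with $n\geq 4$, and let $a=a_f$. Conditioning on $\pi(i)$ gives, for every row $i$,
\begin{equation}\label{eq:recursion}
\log\E e^{\lambda(f-\E f)}\le\psi_{n-1}(\lambda)+\log\Big(\frac1n\sum_je^{\lambda a(i,j)}\Big).
\end{equation}
By \eqref{eq:square} and Lemma \ref{lem:second}, $\|(|\square a|-1)_+\|_2\le2\|r_f\|_2\le C/\sqrt n$. Lemma \ref{lem:tournament} therefore gives $a=\alpha+b+z$ with
\[
|b+z|\le3,\qquad \av{e^{\lambda b}}\le e^{\Psi(\lambda)},\qquad\|z\|_1\le C/\sqrt n.
\]
We average \eqref{eq:recursion} over $i$ and apply Lemma \ref{lem:step}. This yields
\[
\psi_n(\lambda)\le\psi_{n-1}(\lambda)+\Psi(\lambda)+C\lambda^2e^{3|\lambda|}/\sqrt n .
\]
Summing, and using Theorem \ref{teo:classical} for $n\le3$, we obtain \eqref{eq:laplace}.

For $|\lambda|\le24$, the sub-Gaussian bound follows from \eqref{eq:laplace} and $\Psi(\lambda)\le\lambda^2/24$. For $|\lambda|>24$, we use $|f-\E f|\le n$ and $|\lambda|n\le\lambda^2n/24$.
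\end{proof}

\subsection{Examples of applications of Theorem \ref{teo:laplace}}

\paragraph{Example 1. (Exceedances)}
We have $\exc=Y_a$ with $a(i,j)=\mathbf 1_{j>i}$. For $i<i'$, the difference of the rows $i$ and $i'$ takes only the values $0$ and $1$. Thus $|\square a|\le1$ and $\exc$ is Lipschitz. Its variance is $(n+1)/12$. So the largest variance of a Lipschitz function and the optimal sub-Gaussian constant both lie between $(n+1)/12$ and $n/12+C\sqrt n$, for $n\ge 2$.

The extremality of $\exc$ is not exact for every $n$. On $S_3$, the function equal to $0$ on the even permutations and to $1,1,-1$ on the odd ones is Lipschitz and has variance $17/36>1/3$.

\paragraph{Example 2. (Large deviations and distance between sets)}
Fix $x\in(0,1/2)$. By \eqref{eq:laplace} and Markov's inequality, uniformly over Lipschitz functions,
\begin{equation}\label{eq:ldp}
\Prob(f-\E f\ge xn)\le e^{-n\Psi^*(x)+o(n)} .
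\end{equation}
By Proposition \ref{prop:euler} and Cram\'er's theorem, there is equality for $f=\pm\exc$.

Now fix $x,y\in(0,1/2)$ and let $A,A'\subset S_n$ satisfy
\[
|A|\ge|\{\exc\le(\tfrac12-x)n\}|,\qquad|A'|\ge|\{\exc\ge(\tfrac12+y)n\}| .
\]
Apply \eqref{eq:ldp} to $\pm f$ with $f=d_T(\cdot,A)$, and recall that $\Psi^*$ is strictly increasing on $(0,1/2)$. For small $\varepsilon>0$ and large $n$, some point of $A$ has $f>\E f-(x+\varepsilon)n$, and some point of $A'$ has $f<\E f+(y+\varepsilon)n$. Hence
\[
d_T(A,A')\le(x+y)n+o(n).
\]
The two exceedance sets are themselves at distance at least $(x+y)n$, so they are asymptotically as far apart as their sizes allow.

\subsection{Functions with bounded differences}

For $n$ independent variables and differences bounded by $1$, McDiarmid's inequality \cite{McD} gives the sub-Gaussian constant $n/4$. To first order, the dependence between the values of a permutation costs nothing.

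\begin{teo}\label{teo:hamming}
There is a sequence $\varepsilon_n\to0$ such that every function $f$ on $S_n$ that is $1$-Lipschitz for $d_H$ satisfies $f-\E f\in\mathcal G((1+\varepsilon_n)n/4)$. In particular,
\[
\Prob(f-\E f\ge t)\le\exp\Big(-\frac{2t^2}{(1+\varepsilon_n)n}\Big),\qquad t\ge0 .
\]
\end{teo}

The factor $1/4$ cannot be improved. Indeed, count the indices $i$ such that $i$ and $\pi(i)$ are both at most $n/2$ or both larger than $n/2$. Up to an additive constant, this Hoeffding statistic is twice a hypergeometric variable, and its variance is $n/4+O(1)$.

\begin{proof}
Let $a=a_f$. Since $f/2$ is Lipschitz, $|a|\le2$. Let $\delta(f)$ be the minimum of $\|z_0\|_1$ over the decompositions $a=\alpha_0(i)+\beta_0(j)+b_0+z_0$ with $|b_0|\le1/2$. By linear programming duality,
\[
\delta(f)=\max\big\{\av{qa}-\tfrac12\|q\|_1:\ \Pi q=q,\ |q|\le1\big\}.
\]
We first show that $\delta_n=\sup_f\delta(f)$ tends to zero.

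Fix $K\ge2$ and let $n\ge2K+4$. Choose distinct rows $i_1,\dots,i_K$ and, independently, distinct columns $j_1,\dots,j_K$, uniformly at random. For $\sigma\in S_K$, write $c_k=(i_k,j_{\sigma(k)})$ and
\[
F(\sigma)=\E[f\mid c_1,\dots,c_K],\qquad R(\sigma)=F(\sigma)-\E f-\sum_ka(c_k).
\]
The function $F$ is $1$-Lipschitz for the Hamming distance on $S_K$. If $f_l$ is the restriction of $f$ to $c_1\cap\dots\cap c_{l-1}$, telescoping gives
\[
R(\sigma)=\sum_{l<k}r_{f_l}(c_l,c_k).
\]
Given $c_1,\dots,c_{l-1}$, the pair $(c_l,c_k)$ is uniform among the remaining compatible pairs. By Lemma \ref{lem:second}, $\eta=\max_\sigma|R(\sigma)|$ therefore satisfies $\E\eta\le CK!K^2/\sqrt n$.

Take $q$ as in the dual formula, and let $a_K$ and $q_K$ be the sampled $K\times K$ submatrices. Orient each cell from its row to its column where $\Pi q_K$ is positive, and in the opposite direction where it is negative. Then $|\Pi q_K|$ is a circulation, so it is a nonnegative combination of simple directed cycles.

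A cycle has $2l\ge4$ cells. Its positive cells and its negative cells extend to two elements of $S_K$ at Hamming distance $l$. The alternating sum of $a_K$ along the cycle is thus at most $l+2\eta\le l(1+\eta)$. Summing over the cycles and using $\|\Pi q_K\|_1\le\|q_K\|_2\le1$, we obtain
\[
\av{a_K\,\Pi q_K}-\tfrac12\|\Pi q_K\|_1\le\eta/2 .
\]
Each row mean and each column mean of $q_K$ is centered with variance at most $1/K$, so $\E\|q_K-\Pi q_K\|_1\le3/\sqrt K$. Therefore
\[
\av{qa}-\tfrac12\|q\|_1=\E\big[\av{q_Ka_K}-\tfrac12\|q_K\|_1\big]\le\frac8{\sqrt K}+\frac{CK!K^2}{\sqrt n}.
\]
Letting $n$ and then $K$ tend to infinity gives $\delta_n\to0$.

Now apply $\Pi$ to an optimal decomposition. We get $a=\alpha(i)+b+z$, where $b$ is $b_0$ minus its column means, $z=\Pi z_0$, $\av\alpha=0$ and $|\alpha|\le1$. Then $|b+z|\le3$ and $\|z\|_1\le4\delta_n$. Hoeffding's lemma in each column gives $\av{e^{\lambda b}}\le e^{\lambda^2/8}$. We use the recursion \eqref{eq:recursion} within the class of functions that are $1$-Lipschitz for $d_H$, together with Lemma \ref{lem:step}. This gives
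\[
\log\E e^{\lambda(f-\E f)}\le\frac{n\lambda^2}8+12\lambda^2e^{3|\lambda|}\sum_{k\le n}\delta_k ,
\]
which proves the claim for $|\lambda|\le8$. For $|\lambda|>8$, we use $|f-\E f|\le n$.
\end{proof}

\section{Isoperimetry and size bias control}\label{sec:iso}

\subsection{Size bias for sets of permutations}

A bound on Laplace transforms says little about the set of neighbors of a given set. For this we apply Lemma \ref{lem:tournament} directly to indicator functions. We write $a_A,s_A,r_A$ for the arrays attached to $f=\mathbf 1_A$.

The next lemma replaces Lemma \ref{lem:second}. It is an $L^1$ relative of the level-$d$ inequalities, for which see \cite{KL}. The proof uses the familiar device of extending a function from a set on which it is Lipschitz, as in \cite{BNT}.

\begin{lem}\label{lem:sets}
Let $n\ge2$, $\Prob(A)=u>0$ and $L=1+\log(1/u)$. Then
\[
\|a_A\|_1+\|s_A\|_1\le Cu\sqrt{\frac Ln},\qquad\|r_A\|_1\le Cu\,\frac{\sqrt{L(L+\log n)}}n .
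\]
\end{lem}

\begin{proof}
If $F$ is $\kappa$-Lipschitz for $d_T$, Jensen's inequality and Theorem \ref{teo:classical} give $\lambda\E[F-\E F\mid A]\le\lambda^2\kappa^2n/8+\log(1/u)$ for all $\lambda$. Hence
\begin{equation}\label{eq:shift}
|\E[F\mid A]-\E F|\le\kappa\sqrt{nL}.
\end{equation}
The Hoeffding statistic of the matrix $\operatorname{sign}a_A$ is $4$-Lipschitz, and for it the left side equals $n\|a_A\|_1/u$. This bounds $\|a_A\|_1$.

We view $\pi$ as a set of $n$ cells. For a function $h$ of two cells, let $Q_h(\pi)$ be the sum of $h(e,e')$ over the ordered pairs of distinct cells of $\pi$. Then
\begin{equation}\label{eq:dual}
\E[Q_h\mid A]-\E Q_h=\frac{n^3}{n-1}\,\frac{\av{h\,s_A}}u .
\end{equation}
For $h=\operatorname{sign}s_A$, the function $Q_h$ is $8n$-Lipschitz, and \eqref{eq:shift} bounds $\|s_A\|_1$.

We now regard $s_A$ as a symmetric $n^2\times n^2$ matrix. The mean of its row $e$ is $(1-1/n)^2a_A(e)$, and at most a fraction $2/n$ of the cells is incompatible with $e$. It follows that $\|r_A-\Pi s_A\|_1\le8\|a_A\|_1/n$. So it is enough to bound
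\[
\|\Pi s_A\|_1=\av{h\,s_A},\qquad h=\Pi(\operatorname{sign}\Pi s_A).
\]
This $h$ is symmetric, has zero row sums, and satisfies $|h|\le4$.

For each cell $e$, the function $H_e(\pi)=\sum_{e'\in\pi}h(e,e')$ is centered and $16$-Lipschitz. By Theorem \ref{teo:classical} and a union bound, for $t=C\sqrt{n(L+\log n)}$ the set $\Omega=\{\max_e|H_e|\le t\}$ satisfies $\Prob(\Omega^c)\le u/n^2$. Let $Q(\pi)=\sum_{e\in\pi}H_e(\pi)$. By the symmetry of $h$, for $\pi,\pi'\in\Omega$,
\[
|Q(\pi)-Q(\pi')|=\Big|\Big(\sum_{e\in\pi}-\sum_{e\in\pi'}\Big)\big(H_e(\pi)+H_e(\pi')\big)\Big|\le4t\,d_H(\pi,\pi')\le8t\,d_T(\pi,\pi').
\]
Thus $Q$ agrees on $\Omega$ with an $8t$-Lipschitz function on $S_n$, which we may take bounded by $4n^2$, as $Q$ is. Replacing $Q$ by this function changes each of $\E Q$ and $\E[Q\mid A]$ by at most $8$. Also, $Q-Q_h=\sum_{e\in\pi}h(e,e)$ is $16$-Lipschitz. By \eqref{eq:shift}, the left side of \eqref{eq:dual} is therefore at most
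\[
(8t+16)\sqrt{nL}+16\le Cn\sqrt{L(L+\log n)},
\]
which finishes the proof.
\end{proof}

The boundary enters through the following observation. If $e,e'$ are in the same row, exchanging two values gives $\Prob(A\mid e)\le\Prob(A\cup\partial A\mid e')$. Averaging over either of the two cells, we obtain
\begin{equation}\label{eq:onecell}
-\Prob(\partial A\mid e)\le a_A(e)\le\Prob(\partial A)\qquad\text{for every cell }e.
\end{equation}
With two cells we get a sharp bound in mean square.

\begin{prop}\label{prop:variance}
Let $n\ge2$ and $\Prob(A)=\Phi(\theta)$ with $\theta\in\R$. Suppose that $V\le1$ satisfies $V\ge\Prob(\partial A)$ and $V\ge\varphi(\theta)/(3\sqrt n)$. Then the matrix $a=a_A/V$ satisfies
\[
\av{\min(a^2,4)}\le\frac1{12}+C\Big(\frac{\theta^2+\log n}n\Big)^{1/4}.
\]
\end{prop}

\begin{proof}
Let $\omega=\sqrt{(\theta^2+\log n)/n}$. We may assume that $\omega\le1$. Put $\bar u=\Phi(-|\theta|)$ and $L=1+\log(1/\bar u)$. The usual bounds on the Gaussian tail give $L\le C(1+\theta^2)$ and $\bar u\sqrt L\le C\varphi(\theta)$. Since $r_{A^c}=-r_A$, Lemma \ref{lem:sets} applied to the smaller of $A$ and $A^c$ gives
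\[
\|r_A\|_1\le C\omega V.
\]
The function $x\sqrt{1+\log(1/x)}$ increases on $(0,1]$, and $1+\log(1/V)\le Cn\omega^2$. The same lemma applied to $\partial A$ therefore gives
\[
\|a_{\partial A}\|_1+\|s_{\partial A}\|_1\le C\omega V .
\]

Let $\tilde a=\max(a,-2)$. By \eqref{eq:onecell}, we have $-1-|a_{\partial A}|/V\le a\le1$. Hence $\tilde a^2=\min(a^2,4)$ and $\|\tilde a-a\|_1\le C\omega$.

In the notation of \eqref{eq:square},
\[
\Prob(A\mid e_1,e_2)-\Prob(A\mid e_3,e_4)\le\Prob(\partial A\mid e_3,e_4)\le V+|s_{\partial A}(e_3,e_4)|,
\]
and the same holds with the two pairs exchanged. So $\|(|\square a|-1)_+\|_1\le C\omega$, and this bound passes to $\tilde a$. Since $|\square\tilde a|\le6$, we get $\|(|\square\tilde a|-1)_+\|_2\le C\sqrt\omega$.

Lemma \ref{lem:tournament} now gives $\Pi\tilde a=\Pi b+\Pi z$, with $\av{b^2}\le\E U^2=1/12$ and $\|z\|_1\le C\sqrt\omega$. Because $\Pi a=a$, we also have $\|\tilde a-\Pi\tilde a\|_1\le C\omega$. Thus $\|\tilde a-\Pi b\|_1\le C\sqrt\omega$. Both $\tilde a$ and $\Pi b$ are bounded by $2$, so
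\[
\av{\tilde a^2}\le\av{(\Pi b)^2}+C\sqrt\omega\le\frac1{12}+C\sqrt\omega.\qedhere
\]
\end{proof}

\subsection{Vertex boundary of a set of permutations}

We can now state the isoperimetric inequality.

\begin{teo}\label{teo:iso}
For every $\varepsilon\in(0,1)$ there are $M$ and $n_0$ such that, for $n\ge n_0$, every $A\subset S_n$ with $\Prob(A)=\Phi(\theta)$, $\theta\in\R$, satisfies
\begin{equation}\label{eq:iso}
\Prob(\partial A)\ge(1-\varepsilon)\sqrt{\frac{12}{n+M\theta^2}}\ \varphi(\theta).
\end{equation}
In particular, if $\min(\Prob(A),1-\Prob(A))=e^{-o(n)}$, then
\[
\Prob(\partial A)\ge(1-o(1))\sqrt{12/n}\ \varphi(\theta).
\]
\end{teo}

For instance, any set containing half of the permutations has at least $(1-o(1))\sqrt{6/(\pi n)}\;n!$ neighbors outside it, where $\pi$ here is the usual constant. Corollary \ref{cor:harper} shows that the second assertion is sharp. We do not claim that \eqref{eq:iso} is sharp for exponentially small sets, and the proof gives no useful value of $n_0$. The term $M\theta^2$ allows the induction to run over all sets, including those for which Proposition \ref{prop:variance} is too weak.

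\begin{proof}
Let $c_*=(1-\varepsilon)\sqrt{12}$, and choose $\delta\in(0,1/3)$ such that
\begin{equation}\label{eq:delta}
(1+\delta)\,c_*^2\,(\tfrac1{12}+\delta)\le1-\delta .
\end{equation}
We take $M$ large in terms of $\delta$, and then $n$ large in terms of $\delta$ and $M$.

\emph{The profile.} For $u=\Phi(\theta)$ and $t\ge M^2$, define
\[
N_t(u)=t+M\theta^2,\qquad J_t(u)=\frac{\varphi(\theta)}{\sqrt{N_t(u)}},\qquad J_t(0)=J_t(1)=0 .
\]
We drop the index $t$ for a moment. Since $d\theta/du=1/\varphi(\theta)$,
\[
J'=-\frac\theta{\sqrt N}\Big(1+\frac MN\Big),\qquad
J''=\frac1{\varphi(\theta)}\Big(-\frac{t+M}{N^{3/2}}+\frac{3M^2\theta^2}{N^{5/2}}\Big),\qquad
\frac{N'}N=\frac{2M\theta}{N^{3/2}J}.
\]
Consequently,
\[
|J'|\le\frac2{\sqrt M},\qquad J''\ge-\frac{t+M}{JN^2},\qquad\Big|\frac{N'}N\Big|\le\frac2{\sqrt M\,J}.
\]
The first bound gives $J(u)\le2\min(u,1-u)/\sqrt M$. So, for large $M$, the interval with center $u$ and radius $8J(u)$ lies in $(0,1)$. On this interval, $J$ and $N$ change by factors $1+O(M^{-1/2})$. As $M/t\le1/M$, Taylor's formula gives, for large $M$,
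\begin{equation}\label{eq:taylor}
J(u+d)\ge J(u)+J'(u)d-(1+\delta)\frac{t\,d^2}{2J(u)N(u)^2},\qquad|d|\le8J(u).
\end{equation}

\emph{The induction step.} Let $\mathcal P(n,c)$ be the statement that $\Prob(\partial A)\ge cJ_n(\Prob(A))$ for all $A\subset S_n$. We claim that, for large $n$ and every $c\in(0,c_*]$,
\begin{equation}\label{eq:induction}
\mathcal P(n-1,c)\quad\Longrightarrow\quad\mathcal P\Big(n,\ c\Big(1+\frac\delta{12Mn\log n}\Big)\Big).
\end{equation}
Assume $\mathcal P(n-1,c)$, and let $A\subset S_n$ have $u=\Prob(A)=\Phi(\theta)\in(0,1)$. Put
\[
t=n-1,\qquad N=N_t(u),\qquad V=cJ_t(u),\qquad v=\Prob(\partial A).
\]
We show that
\begin{equation}\label{eq:loss}
v\ge V\Big(1-\frac{1-\delta}{2N}\Big).
\end{equation}
We may suppose that $v<V$. Let $d_e=a_A(e)$ and $a=a_A/V$. The boundary of $A\cap e$ inside the copy $e$ of $S_{n-1}$ is contained in $\partial A$. Combining $\mathcal P(n-1,c)$ with \eqref{eq:onecell}, we obtain
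\[
\Prob(\partial A\mid e)\ge\max\{cJ_t(u+d_e),\,-d_e\},\qquad d_e\le V .
\]
We deduce that, for every cell $e$,
\[
\Prob(\partial A\mid e)\ge V+cJ_t'(u)d_e-V\,\frac{(1+\delta)c^2t}{2N^2}\min(a(e)^2,4).
\]
If $d_e\ge-2V$, this follows from \eqref{eq:taylor}, since $c<4$. If $d_e<-2V$, it follows from $-d_e\ge V+|d_e|/2$ and $c|J_t'|\le1/2$. The numbers $d_e$ have average zero, so averaging over $e$ gives
\[
v\ge V\Big(1-\frac\kappa{2N}\Big),\qquad\kappa=(1+\delta)\,\frac{c^2t}N\,\av{\min(a^2,4)} .
\]

If $c^2t/N\le1/8$, then $\kappa\le(1+\delta)/2\le1-\delta$. Otherwise $N<8c^2t<96t$. In this case
\[
\theta^2\le\frac{96n}M\qquad\text{and}\qquad\frac{\varphi(\theta)}{3\sqrt n}\le V\le1.
\]
For large $M$ and $n$, Proposition \ref{prop:variance} gives $\av{\min(a^2,4)}\le1/12+\delta$. Then $\kappa\le1-\delta$ by \eqref{eq:delta}. This proves \eqref{eq:loss} in both cases.

Since $J_{n-1}(u)=J_n(u)\sqrt{1+1/N}$, inequality \eqref{eq:loss} implies $v\ge cJ_n(u)(1+\delta/(4N))$ for large $n$. Moreover, $1/n!\le\Phi(-|\theta|)\le e^{-\theta^2/2}$, so $N\le3Mn\log n$. This proves \eqref{eq:induction}.

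\emph{Conclusion.} Fix $n_1$ beyond which \eqref{eq:induction} holds. The transposition graph on $S_{n_1}$ is finite and connected, so $\mathcal P(n_1,c)$ is true for some $c>0$. Since $\sum_n1/(n\log n)=\infty$, repeated use of \eqref{eq:induction} raises the constant to $c_*$ in finitely many steps. From then on $\mathcal P(n,c_*)$ holds for every $n$, and this is \eqref{eq:iso}. The second assertion follows because its hypothesis means that $\theta^2=o(n)$.
\end{proof}

\begin{cor}\label{cor:harper}
Let $k=n/2+o(n)$ be an integer and let $E_k=\{\exc\le k\}$. Then
\[
\min\{|\partial A|:\ A\subset S_n,\ |A|=|E_k|\}=(1+o(1))\,|\partial E_k|=(1+o(1))\,|\{\exc=k+1\}| .
\]
\end{cor}

\begin{proof}
Write $\Prob(E_k)=\Phi(\theta)$. Since $\exc$ is Lipschitz, $\partial E_k\subset\{\exc=k+1\}$. By Theorem \ref{teo:iso}, it suffices to show that
\begin{equation}\label{eq:local}
\theta^2=o(n)\qquad\text{and}\qquad\Prob(\exc=k+1)\sim\sqrt{12/n}\ \varphi(\theta).
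\end{equation}
Let $x=|k+1-n/2|$. Passing to subsequences, we may assume that $x/\sqrt n$ is bounded or tends to infinity. In the first case, \eqref{eq:local} follows from the central and local limit theorems.

In the second case, let $G(y)=\Prob(U_1+\dots+U_n>y)$. The moderate deviation principle \cite[Theorem 3.7.1]{DZ} gives $-\log G(y)\sim6y^2/n$ for $\sqrt n\ll y\ll n$. The sum has a log-concave density, so $-\log G$ is convex. Comparing its values at $x$ and $(1\pm\varepsilon)x$, we see that its derivative on $[x-1,x+1]$ is $(1+o(1))12x/n$, which tends to zero. By Proposition \ref{prop:euler}, it follows that
\[
\Prob(\exc=k+1)\sim12xG(x)/n\qquad\text{and}\qquad\Phi(-|\theta|)=G(x).
\]
The second relation gives $|\theta|\sim x\sqrt{12/n}$ and $\varphi(\theta)\sim|\theta|G(x)$. This proves \eqref{eq:local}.
\end{proof}

\subsection{Limit laws and zero bias control}

We finish by returning to the domination of the zero bias transform studied in \cite{AJ}. Theorem \ref{teo:iso} determines all possible fluctuations of a Lipschitz function on the scale $\sqrt n$.

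\begin{cor}
Let $Z$ be a standard Gaussian variable. The subsequential limits in law of $(f_n-\E f_n)/\sqrt{n/12}$, where $f_n$ is Lipschitz on $S_n$, are exactly the laws of the centered variables $X=T(Z)$ with $T$ nondecreasing and $1$-Lipschitz. Every such $X$ with variance $\sigma^2>0$ satisfies $X^*\le_{\sigma,1}X$.
\end{cor}

\begin{proof}
Let $F_n$ be the distribution function of $f_n$. The set $\{f_n\le t+1\}$ contains $\{f_n\le t\}$ and its boundary. Theorem \ref{teo:iso} therefore gives
\[
\Phi^{-1}(F_n(t+1))\ge\Phi^{-1}(F_n(t))+(1-o(1))\sqrt{12/n},
\]
uniformly while $F_n(t)$ stays in a compact subset of $(0,1)$. Let $q_n(x)=\min\{t:F_n(t)\ge\Phi(x)\}$. Iterating the last inequality, we get for fixed $x<y$
\[
q_n(y)-q_n(x)\le(y-x+o(1))\sqrt{n/12}.
\]
Hence every limit has the form $T(Z)$ with $T$ nondecreasing and $1$-Lipschitz. It is centered because the normalized variances are bounded. Conversely, each such law is obtained from the Lipschitz functions
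\[
f_n=\sqrt{n/12}\;T\Big(\frac{\exc-n/2}{\sqrt{n/12}}\Big).
\]

For the last assertion, let $g$ have a bounded, continuous and nonnegative derivative. Let $(Z,Z_s)$ be a pair of jointly Gaussian standard variables with correlation $s$. The Gaussian covariance identity gives
\[
\sigma^2\E g'(X^*)=\mathrm{Cov}\big(T(Z),g(T(Z))\big)=\int_0^1\E\big[T'(Z_s)T'(Z)g'(X)\big]\,ds\le\E g'(X).
\]
So $\sigma^2$ times the law of $X^*$ is bounded, as a measure, by the law of $X$. This implies $X^*\le_{\sigma,1}X$.
\end{proof}

For $f_n=\exc$ the limit is standard Gaussian and has the same law as its zero bias transform. The constant $1$ in this last domination is therefore optimal as well.

\end{document}
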